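# The Price of a Layer: Tight Competitive Ratios for Large Layered Caches with Spare Capacity

Claude

*Autonomous unpublished manuscript*

A cache for layered data objects must decide how many layers of each object to hold, and it scores a hit only if every requested layer is present. This paper determines how the number and sizes of the layers limit online policies on arbitrary request sequences. Each miss costs one, and a miss may also bring in higher layers of the same object. The benchmark is the offline optimum with a fraction $1-\varepsilon$ of the capacity, where $0<\varepsilon\le 1/2$. Let $\varphi_l$ be the size of layer $l$ divided by the size of version $l$. For every size profile and all sufficiently large caches, the best deterministic and randomized competitive ratios are, up to absolute constants,
$$\frac1\varepsilon\sum_l\varphi_l\qquad\text{and}\qquad\sum_l\ln\Big(1+\frac{\varphi_l}{\varepsilon}\Big).$$

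For $V$ equal layers and fixed $\varepsilon$, both are $\Theta(\log V)$. In contrast, every policy that fetches only what is requested, including Layered LRU, has ratio $\Omega(V)$. We also treat the case where policy and benchmark have the same capacity $B$. Over all profiles with integer sizes, the worst-case randomized ratio is then $\sqrt B$ up to logarithmic factors, compared with $\Theta(\log B)$ for unlayered objects.

## 1 INTRODUCTION

***Caching layered objects.*** Maps, scalable video, progressive meshes and some neural networks are encoded so that version $v$ of an object consists of its first $v$ layers. A cached version serves all lower versions, and a cache can gain space by removing only the top of an object. Bari, de Veciana and Kesidis [1] adapt LRU, LFU and Belady's rule to this setting. Under independent requests, they find that additional layers can help or hurt Layered LRU (LLRU), depending on their sizes and popularities.

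***Limits that hold for every policy.*** That study suggests a more basic question. How much of the difficulty is due to LLRU, and how much is inherent in the size profile? For unlayered objects, a little spare capacity brings a simple policy within a constant factor of the offline optimum on every request sequence [2, 5]. We ask what replaces this guarantee for layered objects.

***Fetching ahead.*** When performance is measured by hit rate, a miss counts the same however many layers it brings in. Holding layers above the requested version can prevent a series of misses, but it uses space. Our policies depend on making this tradeoff correctly.

### 1.1 Related work

***Layered objects.*** Hartanto et al. [15] compare layers with separately encoded versions for video caching. The working-set analysis in [1] concerns LLRU under independent requests. Neither work gives competitive guarantees.

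***Competitive analysis of caching.*** For large caches of equal pages, with a benchmark smaller by a factor $1-\varepsilon$, the optimal ratio is $\Theta(1/\varepsilon)$ for deterministic policies [2] and $\Theta(\log(1/\varepsilon))$ for randomized ones [4]. Landlord extends the deterministic bound to unequal sizes [5]. With equal capacities $B$, the randomized ratio is $\Theta(\log B)$ for pages [3] and for objects of arbitrary integer sizes [6, 7].

***Blocks, bundles and prefixes.*** The closest model is granularity-change or block-aware caching, where any part of a block of $V$ pages can be fetched at unit cost. Even with a constant factor of extra capacity, its ratio is $\Omega(V)$ for deterministic [8] and randomized [9] policies. File-bundle caching, where a hit needs an entire set of pages, also has a ratio at least linear in the size of the set [10]. Applied to layers, the upper bounds for these models lose a factor $V$. We show that nested requests permit an exponentially smaller loss.

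Dependency-aware caching [11] and prefix caching for language models [12, 13] have nested requests, but their competitive bounds charge for each missing page. Weighted multi-level paging [14] has ordered versions of unequal cost and equal size.

***Techniques.*** Charging objects rent while the cache is overfull comes from Landlord [5], and phases and marks come from [3]. Our randomized policy builds on weight sharing for tracking experts [16] and on the use of experts in paging [17].

### 1.2 Paper contributions and organization

First, for every size profile and every $0<\varepsilon\le1/2$, we determine the optimal deterministic and randomized ratios of large caches up to absolute constants (Theorems 1 and 2). Each ratio is a sum with one explicit term per layer. The deterministic upper bound holds at every capacity. For a fixed profile and $\varepsilon\to0$, the randomized bounds also agree in their leading constant.

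Second, we show that without spare capacity no policy has a polylogarithmic guarantee for all profiles. The worst-case randomized ratio lies between $\Omega(\sqrt B)$ and $O(\sqrt B\log^{3/2}B)$ (Theorem 3).

Section 2 gives the model, the policies and the theorems. Section 3 evaluates the bounds for particular profiles, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 SYSTEM MODEL AND ANALYSIS

### 2.1 Model for data objects

The catalog is finite. An object has versions $0,1,\dots,V$, where version $0$ means absent. Its *profile* is the list of integer sizes $0=s_0<s_1<\dots<s_V$. Layer $l$ has size $\delta_l=s_l-s_{l-1}$ and *thickness* $\varphi_l=\delta_l/s_l$, so $\varphi_1=1$. Define
$$\Lambda=\sum_{l=1}^V\varphi_l,\qquad \Psi(\varepsilon)=\sum_{l=1}^V\ln\Big(1+\frac{\varphi_l}{\varepsilon}\Big).\tag{1}$$
Objects may have different profiles, and we add a subscript $d$ when needed. The size of the largest object is $\Delta$.

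### 2.2 Model for cache and requests

The cache has integer capacity $B\ge2$, starts empty, and holds one version of each object. A request $(d,v)$ is a hit if the cached version of $d$ is at least $v$. On a miss, the policy raises $d$ to any version at least $v$. It may lower objects for free. When a request is served, the cache must contain the requested version and respect its capacity.

A *schedule* is any sequence of feasible cache states whose $t$-th state contains the $t$-th request. Each rise of an object between consecutive states is a *fetch*. A schedule yields a policy with no more misses than the schedule has fetches (Lemma 5), so we may design schedules instead of policies.

We divide the requests greedily into *phases*. An object's *mark* is the highest version requested so far in the current phase. A new phase begins with the request that would make the total size of the marks exceed $B$.

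### 2.3 Performance metric

The benchmark has capacity $(1-\varepsilon)B$, and every requested version is assumed to fit in it. Let OPT be its least possible number of misses, given the whole sequence in advance. A policy is *$r$-competitive* if its expected number of misses is at most $r\cdot\mathrm{OPT}$ plus a constant independent of the sequence. The sequence does not depend on the policy's random choices.

For a given profile, $R^{\rm det}(\varepsilon,B)$ is the infimum of those $r$ for which every catalog of objects with that profile admits an $r$-competitive deterministic policy. We define $R^{\rm rand}(\varepsilon,B)$ likewise for randomized policies.

### 2.4 Layered caching policies

*2.4.1 Layered Probing (LProbe).* This policy is deterministic. Put $\kappa=\varepsilon/300$ and give version $v$ the *height*
$$u(v)=\kappa^{-1}\sum_{l\le v}\varphi_l .$$
Each object has a pointer $p$, initially $0$, and a local clock. Its cached version is the largest $v$ with $u(v)<p$, or $0$ if there is none. The object passes through *cycles*, each consisting of a hold followed by a descent.

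- A miss outside a hold opens a new cycle, whose hold lasts one unit of local time.
- The $j$-th miss of a cycle, for version $v$, sets $p=u(v)+j$. The pointer is otherwise constant during the hold.
- If the hold ends with pointer $P$, then after local time $\tau$ in the descent the pointer is $P-D(\tau)$, where $D(\tau)=(1-\tau)^{-3}-1$.
- Clocks run only while the total cached size exceeds $B$. An object of cached size $x$ then has clock rate $\kappa x$. The object just requested is stopped whenever its cached version equals the requested one.

An absent object's clock does not run, so every descent lasts less than one unit. The eviction process therefore terminates.

*2.4.2 Layered Weights (LWeights).* This policy is randomized and has a parameter $0<\eta<\varepsilon$. Put $\Psi_*=\max_d\Psi_d(\eta)$ and $\alpha=1/(2+\Psi_*)$. For each object define
$$F_0=1,\qquad F_l=F_{l-1}\Big(1+\frac{(1-\eta)\varphi_l}{\eta}\Big).$$
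The object has weights $(w_0,\dots,w_V)$, initially $(1,0,\dots,0)$. Let $W$ be their sum, let $\mu=w/W$, and let $\bar x=\sum_j\mu_js_j$. A request $(d,v)$ is processed as follows.

- For object $d$, let $K=\sum_{j<v}w_j$. Set these weights to zero and add $\alpha K$ to $w_V$.
- While $\sum_d\bar x_d>(1-\varepsilon+\eta)B$, evolve the weights of every object by
$$\dot w_j=-s_jw_j+\delta_{j+1}F_j\sum_{i>j}\frac{w_i}{F_i},\qquad \delta_{V+1}=0.\tag{2}$$
- Update independent samples $X_d\sim\mu_d$ so that $X_d$ rises only when a request for $d$ exceeds it (Lemma 9).
- Call the step *crowded* if the samples have total size above $B-\Delta$. If the current phase has had no crowded step, hold the samples, with $d$ raised to $v$ if necessary. Otherwise hold exactly the marks.

### 2.5 Competitive ratios with spare capacity

In the next two theorems $0<\varepsilon\le1/2$, and $c>0$ is an absolute constant.

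**Theorem 1 (Deterministic policies).**

*(a) For every catalog and every capacity, LProbe has at most $2400\,\varepsilon^{-1}\max_d\Lambda_d\cdot\mathrm{OPT}$ misses.*

*(b) For every profile, $\liminf_{B\to\infty}R^{\rm det}(\varepsilon,B)\ge c\Lambda/\varepsilon$.*

*Proof.* See Appendices A.2 and A.4. □

**Theorem 2 (Randomized policies).**

*(a) For every catalog, if $B\ge16\Delta(\varepsilon-\eta)^{-2}\ln B$, then the expected number of misses of LWeights is at most*
$$\Big[\Big(1+\frac2B\Big)\big(\Psi_*+\ln(2+\Psi_*)+2\big)+\frac2B\Big]\mathrm{OPT}.$$

*(b) For every profile, writing $\Psi=\Psi(\varepsilon)$,*
$$\max\{c\Psi,\ \Psi-V\}\le\liminf_{B\to\infty}R^{\rm rand}(\varepsilon,B)\le\limsup_{B\to\infty}R^{\rm rand}(\varepsilon,B)\le\Psi+\ln(2+\Psi)+2.$$

*Proof.* See Appendices A.3 and A.4. □

Since $\Psi\ge\ln3$, the large-cache ratio is $\Theta(\Psi)$ uniformly in the profile and in $\varepsilon$. For a fixed profile, both sides of (b) are $(1+o(1))V\ln(1/\varepsilon)$ as $\varepsilon\to0$.

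### 2.6 Competitive ratio without spare capacity

**Theorem 3.** *Let the policy and the benchmark both have capacity $B$.*

*(a) Every catalog admits a randomized $O(\sqrt B\log^{3/2}B)$-competitive policy.*

*(b) There is a catalog of objects, each with $O(\sqrt B)$ unit layers, on which every randomized policy has ratio at least $\lfloor\sqrt{B/2}\rfloor/8$.*

*Proof.* See Appendix A.5. □

## 3 EVALUATION OF THE BOUNDS

### 3.1 How much does an additional layer cost?

**Setting.** We evaluate (1) for large caches and $0<\varepsilon\le1/2$. The entries below are tight up to absolute constants.

| Profile | Deterministic | Randomized |
|---|---|---|
| One layer | $1/\varepsilon$ | $\log(1/\varepsilon)$ |
| Each version at least twice the previous one | $V/\varepsilon$ | $V\log(1/\varepsilon)$ |
| $V\le1/\varepsilon$ equal layers | $\varepsilon^{-1}\log(1+V)$ | $V\log(1+\frac1{\varepsilon V})$ |
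| $V\ge1/\varepsilon$ equal layers | $\varepsilon^{-1}\log(1+V)$ | $\varepsilon^{-1}\log(1+\varepsilon V)$ |
| $s_V=2s_1$, and $\varphi_l\le\varepsilon$ for $l\ge2$ | $1/\varepsilon$ | $1/\varepsilon$ |

**Results discussion.** Splitting a layer never decreases $\Lambda$ or $\Psi$. The effect saturates, because $\varphi_l\le\ln(s_l/s_{l-1})$ gives
$$\varepsilon\Psi(\varepsilon)\le\Lambda\le\min\{V,\ 1+\ln(s_V/s_1)\}.$$
Thus any number of enhancement layers on a comparably large base layer leaves the ratio at $O(1/\varepsilon)$. A pyramid of resolutions instead pays for every level. These statements concern the gap to the offline optimum, not the absolute hit rate.

### 3.2 When does randomization help?

A layer of thickness $\varphi$ contributes $\varphi/\varepsilon$ to the deterministic ratio and $\ln(1+\varphi/\varepsilon)$ to the randomized one. The familiar exponential gain therefore survives only for layers much thicker than $\varepsilon$. In the last row of the table, randomization gains at most a constant factor.

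### 3.3 Can LLRU or Layered LFU attain these bounds?

Neither policy fetches above the requested version, and this alone rules out a logarithmic ratio.

**Proposition 4.** *Let objects have $V$ unit layers, with $0\le\varepsilon\le1/2$ and $(1-\varepsilon)B\ge2V$. On a large enough catalog, a randomized policy that never fetches above the requested version has ratio at least $V/24$. This holds even if the benchmark obeys the same restriction.*

*Proof.* Put $n=\lfloor(1-\varepsilon)B/V\rfloor\ge2$, so $B\le3nV$. In each round, request the top versions of $6n$ objects. Then choose $n-1$ of them uniformly and request each at versions $1,2,\dots,V$ in order.

After the first pass, a chosen object lacks at least $V/2$ layers in expectation, and each lacking layer causes a miss. The benchmark keeps the chosen objects and has at most $6n$ misses per round. The ratio is at least $(n-1)V/(12n)\ge V/24$. □

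### 3.4 What if the benchmark may use multiple representations?

Suppose each layered version is at most $1+o$ times as large as the separately encoded version, as in [1]. Consider an offline policy of capacity $(1-\varepsilon)B/(1+o)$ that mixes both representations. Holding, in layered form, the highest version it stores of each object gives a schedule of capacity $(1-\varepsilon)B$. This schedule has no more fetches than the policy has misses. Theorems 1(a) and 2(a) therefore hold against this benchmark too.

## 4 CONCLUSION

In large caches with spare capacity, the optimal competitive ratio is determined up to constants by the thicknesses of the layers. Attaining it for equal layers requires fetching ahead. We have not optimized the constants, and our metric does not charge for transferred bytes. Two questions remain open: whether $O(\Psi)$ is attainable without the capacity condition of Theorem 2(a), and whether the logarithmic gap in Theorem 3 can be closed.

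## APPENDIX

### A.1 Two common lemmas

**Lemma 5.** *A schedule with $m$ fetches yields a policy with at most $m$ misses. The policy is online if the schedule is.*

*Proof.* For each object, hold the lowest version that the schedule has held since the policy's last miss on that object, or since the start. On a miss, adopt the schedule's current version. The resulting cache is contained in the schedule's. Each miss requires a fetch of the same object since the previous miss on it. □

**Lemma 6.** *For any benchmark of capacity at most $B$, the number of phases is at most OPT.*

*Proof.* The requests of a phase and the first request of the next phase do not fit together. So the benchmark misses after the first request of the phase and no later than the first request of the next. These windows are disjoint, and the very first request is also a miss. □

In A.2 and A.3, the benchmark moves first at each request and the policy responds.

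### A.2 Proof of Theorem 1(a)

**Lemma 7.** *Fix an object. Let $q$ be the height of the benchmark's version, and let $\Gamma$ be the total variation of $q$. If LProbe has $M$ misses on the object and total local time $T$, then*
$$M+\int(p-q)\,d\tau\le300\,T+4\Gamma .$$

*Proof.* Assume the object is requested, and let it have $n$ cycles. Cycle $i$ extends from its first miss to the first miss of the next cycle, or to the end of the sequence.

Let $Q_i$ and $\Gamma_i$ be the maximum and the variation of $q$ on this closed interval. Include the variation before the first cycle in $\Gamma_1$. Let $j_i$ be the number of misses of the cycle, $P_i$ the pointer after the last of them, and $D_i$ the final depth of the descent. Put $G_i=(Q_i-P_i)^+$ and $G_0=D_0=0$.

Every miss of cycle $i$ has height at most $Q_i$. The $(j+1)$-th is at least $j$ higher than the $j$-th. For $i\ge2$, the first has height at least $P_{i-1}-D_{i-1}$, and $Q_i\le Q_{i-1}+\Gamma_i$. For $i=1$, we have $Q_1\le\Gamma_1$. In both cases
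$$\tfrac12j_i(j_i-1)\le\Gamma_i+G_{i-1}+D_{i-1},$$
and therefore
$$j_i\le1+\sqrt{2\Gamma_i}+\sqrt{2G_{i-1}}+\sqrt{2D_{i-1}}.\tag{3}$$

Next, $P_i\le Q_i+j_i$ implies $P_i-Q_i\le j_i-G_i$. Throughout the cycle, $p-q$ is thus at most $j_i+\Gamma_i-G_i$ minus the current depth. Every cycle lasts less than two units, and every cycle but the last lasts at least one. A descent of duration $\tau_i$ satisfies
$$\int_0^{\tau_i}D(\tau)\,d\tau=\frac{(1+D_i)^{2/3}-1}{2}-\tau_i\ge\frac{D_i^{2/3}}2-\frac32 .$$
Hence
$$\int_{\text{cycle }i}(p-q)\,d\tau\le2j_i+2\Gamma_i-\mathbf 1\{i<n\}\Big(G_i+\frac{D_i^{2/3}}2-\frac32\Big).\tag{4}$$

Add $j_i$ to (4), sum over $i$, and substitute (3). For $z\ge0$ we have
$$3\sqrt{2z}\le z+\tfrac92,\qquad 3\sqrt{2z}\le\tfrac12z^{2/3}+274 .$$
These cancel the terms in $G_i$ and $D_i$ and leave
$$M+\int(p-q)\,d\tau\le300n+3\Gamma.$$
Finally, $n\le T+1$ and $\Gamma\ge u(1)\ge300$. □

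Suppose the policy holds version $a\ge1$ of an object, of size $x$, and the benchmark holds version $b$, of size $y$. We have $\delta_l\le x\varphi_l$ for $l\le a$ and $\delta_l\ge x\varphi_l$ for $l>a$. In either order of $a$ and $b$, it follows that
$$x-y\le\kappa x\,(u(a)-u(b))\le\kappa x\,(p-q).$$
Let $t$ denote time in the eviction process. A running object has $d\tau=\kappa x\,dt$, so $(x-y)\,dt\le(p-q)\,d\tau$.

Objects that are not running have $x\le y$. While clocks run, $\sum_dx_d>B$ and $\sum_dy_d\le(1-\varepsilon)B$. Consequently
$$\sum_d\int(p_d-q_d)\,d\tau_d\ \ge\int\sum_d(x_d-y_d)\,dt\ \ge\ \varepsilon\int\sum_dx_d\,dt\ \ge\ 300\sum_dT_d .$$
Summing Lemma 7 over objects gives $\sum_dM_d\le4\sum_d\Gamma_d$.

A benchmark miss raises $q_d$ by at most $\Lambda_d/\kappa$, and the total fall of $q_d$ is at most its total rise. Thus $\sum_dM_d\le8\kappa^{-1}\max_d\Lambda_d\cdot\mathrm{OPT}$. □

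### A.3 Proof of the upper bounds in Theorem 2

**Lemma 8.** *Let $Z_l=\sum_{j\ge l}w_j/F_j$. Under (2),*
$$\dot Z_l=-s_lZ_l,\qquad \dot W=-(1-\eta)\bar xW .$$

*Proof.* The coefficient of $w_i/F_i$ in $\dot Z_l$, for $i\ge l$, is $-s_i+\sum_{j=l}^{i-1}\delta_{j+1}=-s_l$.

The definition of $F_i$ gives $\eta s_iF_i=(\eta s_{i-1}+\delta_i)F_{i-1}$. By induction,
$$\sum_{j<i}\delta_{j+1}F_j=\eta s_iF_i.\tag{5}$$
So the coefficient of $w_i$ in $\dot W$ is $-(1-\eta)s_i$. □

During a run of (2), $W\ge Z_0>0$ and $Z_0$ is constant. Hence $\int\bar x\,dt$ is bounded for each object, and the run terminates.

Call a request $(d,v)$ with $X_d<v$ a *virtual miss*.

**Lemma 9.** *Independent samples $X_d\sim\mu_d$ can be maintained online so that $X_d$ rises only at virtual misses on $d$.*

*Proof.* A request for version $v$ changes $\mu$ to a law $\mu'$ supported on $j\ge v$, with $\mu'_j\ge\mu_j$ there. Keep the sample if it is at least $v$. Otherwise redraw it proportionally to $(\mu'_j-\mu_j)_{j\ge v}$.

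Under (2), equation (5) shows that the tail $W_l=\sum_{j\ge l}w_j$ satisfies
$$\dot W_l\le-(1-\eta)\sum_{j\ge l}s_jw_j\le-(1-\eta)\bar xW_l .$$
So $W_l/W$ is nonincreasing. The quantile coupling of the laws before and after the run therefore never raises the sample.

The weights depend only on the requests. Separate random choices for each object thus keep the samples independent. □

***Counting virtual misses.*** For each object define
$$U_l=Z_l+\frac{\alpha}{F_V}\sum_{j<l}w_j,\qquad \Phi=\ln\frac{W}{U_b},$$
where $b$ is the benchmark's current version. Every weight has coefficient between $\alpha/F_V$ and $1$ in $U_l$. Hence
$$0\le\Phi\le\ln(F_V/\alpha)\le\Psi_*+\ln(1/\alpha).$$
Initially $\Phi=0$. There are four kinds of change.

1. A benchmark miss raises one potential by at most $\Psi_*+\ln(1/\alpha)$.
2. A benchmark eviction does not raise $\Phi$, since $U_l$ is nonincreasing in $l$.
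3. The update for a request $v\le b$ leaves $U_b$ unchanged, because it moves $\alpha K/F_V$ from the second term to the first. It multiplies $W$ by $1-(1-\alpha)K/W$. So $\Phi$ falls by at least $(1-\alpha)K/W$, and $K/W$ is the probability of a virtual miss.
4. Under (2), Lemma 8 and $\dot w_j\ge-s_jw_j$ give $\dot U_b\ge-s_bU_b$. So $\dot\Phi\le s_b-(1-\eta)\bar x$. The sum over objects is at most $(1-\varepsilon)B-(1-\eta)(1-\varepsilon+\eta)B\le0$.

The number $M$ of virtual misses therefore satisfies
$$\mathbb E M\le\frac{\Psi_*+\ln(1/\alpha)}{1-\alpha}\,\mathrm{OPT}\le\big(\Psi_*+\ln(2+\Psi_*)+2\big)\mathrm{OPT}.\tag{6}$$

***Counting crowded phases.*** Put $\xi=\varepsilon-\eta$. The capacity condition implies $\Delta\le\xi B/4$. At a crowded step, the samples other than the requested one have total size above $B-2\Delta\ge(1-\xi/2)B$.

These sizes are independent, lie in $[0,\Delta]$, and have total mean at most $(1-\xi)B$. Bernstein's inequality bounds the probability of this event by $\exp(-\xi^2B/(8\Delta))\le B^{-2}$. The event is independent of whether the request is a virtual miss.

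The first crowded step of a phase is either the phase's first step or a virtual miss. By Lemma 6, the expected number of phases with a crowded step is at most $B^{-2}(\mathrm{OPT}+\mathbb EM)$.

While the schedule follows the samples, it fetches only at virtual misses, at most once each. A phase with a crowded step adds at most $B$ fetches for following the marks and at most $B$ for returning to the samples. The expected total is at most
$$\mathbb EM+\frac2B(\mathrm{OPT}+\mathbb EM).$$
With (6) and Lemma 5, this proves part (a). Letting $B\to\infty$ and then $\eta\uparrow\varepsilon$ proves the upper bound in (b). □

### A.4 Proofs of the lower bounds in Theorems 1 and 2

Fix a profile and a price $0<\lambda\le1/(2\Delta)$. In this subsection we identify versions with their sizes, and a request for size $0$ means no request.

A *life* is a random script for one object. It lasts at most $P$ ticks and makes at most one request per tick. It comes with a *plan* $y_1\ge y_2\ge\cdots$ of versions, where $y_t$ is at least the version requested in tick $t$. The plan depends only on the life's private randomness.

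Let $x_t$ be the size of the object that the policy holds at the start of tick $t$. Against deterministic policies only, the request may depend on $x_t$. Define
$$c_t=\lambda x_t+\mathbf 1\{x_t<\text{size requested in tick }t\},\qquad A=\mathbb E\sum_ty_t .$$
The life has *gain* $G$ if, for every policy and every fixed outcome of all other randomness,
$$\mathbb E\sum_tc_t\ge\frac{\lambda A}{1-\varepsilon}+G.$$

**Lemma 10.** *If a life with $A>0$ has gain $G$, then the corresponding optimal ratio has $\liminf_{B\to\infty}R(\varepsilon,B)\ge G$.*

*Proof.* Fix $\gamma>0$ and put $n=\lfloor(1-\varepsilon)B/((1+\gamma)A)\rfloor$. Start $n$ independent lives in each of $N$ consecutive ticks. A catalog of $nP$ objects suffices. The policy holds total size at most $B$ at the start of each tick, so its expected number of misses is at least
$$nN\Big(\frac{\lambda A}{1-\varepsilon}+G\Big)-\lambda B(N+P).$$

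In any tick, the total planned size has mean at most $nA$ and variance at most $\Delta nA$. By Chebyshev's inequality it exceeds $(1-\varepsilon)B$ with probability at most $\Delta/(\gamma^2nA)$.

The offline schedule follows the plans when they fit, at one fetch per life. In any other tick it holds only the current request. This adds at most $2nP$ fetches, including the return to the plans. Thus $\mathbb E\,\mathrm{OPT}\le nN+O(N+P)$, with a constant independent of $n$ and $N$.

A competitive guarantee can be averaged over these sequences. For a deterministic policy this remains true with adaptive requests, since each outcome is one fixed sequence. Letting $N\to\infty$ and then $B\to\infty$ gives the lower bound $G-\lambda\gamma A/(1-\varepsilon)$. Now let $\gamma\to0$. □

We build a life from *stages* that use fresh randomness and proceed from high versions to low ones. A stage uses two versions $a<b$, and its plan is first $b$ and then $a$. Write $\delta=b-a$ and $\varphi=\delta/b$. The gains of the stages add. Since Lemma 10 holds for each small $\lambda$, we may evaluate gains in the limit $\lambda\to0$.

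***A stage against randomized policies.*** Suppose $\omega=\varphi/\varepsilon>1$. Put $\rho=\lambda\delta$ and $L=\lceil(\ln\omega)/\rho\rceil$. In each tick, independently request $b$ with probability $\rho$ and $a$ otherwise. Stop after the first run of $L$ consecutive requests for $a$. The plan is $a$ during this final run and $b$ before it.

Given the past, each tick has expected cost at least $\lambda b$. Indeed:

- holding at least $b$ costs at least $\lambda b$;
- holding a size in $[a,b)$ costs at least $\lambda a+\rho=\lambda b$;
- holding less than $a$ costs at least $1$.

The mean length of the stage is $\bar T=((1-\rho)^{-L}-1)/\rho$, and its contribution to $A$ is $b\bar T-\delta L$. Its gain is at least
$$\lambda b\bar T-\frac{\lambda(b\bar T-\delta L)}{1-\varepsilon}=\frac{\rho L-\omega^{-1}\big((1-\rho)^{-L}-1\big)}{1-\varepsilon}.$$
As $\lambda\to0$, this tends to $f(\omega)/(1-\varepsilon)$, where
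$$f(\omega)=\ln\omega-1+1/\omega>0.\tag{7}$$
To make the length bounded, cut the stage off after a fixed large number of ticks, using plan $b$ throughout if it is cut off. The loss in gain tends to zero as the cutoff grows.

***A stage against deterministic policies.*** Suppose $\varphi\ge128\varepsilon$. Put $z=\lfloor\varphi/(128\varepsilon)\rfloor$ and $L=\lceil2z/(\lambda\delta)\rceil$. The stage has $4zL$ ticks.

Choose a tick $J$ uniformly. Ticks before $J$ are *live* and have plan $b$. The others are *dead* and have plan $a$. Request $b$ in a live tick with $x_t<b$, and request $a$ in every other tick.

The excess $e_t=c_t-\lambda y_t$ is always nonnegative. It is at least $1/2$ in a live tick with $x_t<b$, and at least $\lambda\delta$ in a dead tick with $x_t\ge b$.

Fix all other randomness and consider the reference run in which every tick of the stage is live. Call a tick a *probe* if $x_t<b$ in that run. The actual run agrees with the reference run until the first probe at or after $J$. There are two cases.

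- The first half of the stage contains at least $z$ probes. With probability $1/2$, $J$ lies in the second half, so $\mathbb E\sum_te_t\ge z/4$.
- It contains fewer than $z$ probes. Divide it into $2z$ blocks of length $L$, at least $z$ of which have no probe. With probability at least $1/4$, $J$ lies in such a block. The dead part of that block has mean length at least $L/2$, so $\mathbb E\sum_te_t\ge\lambda\delta L/8\ge z/4$.

The stage contributes at most $4zLb$ to $A$, and $\varepsilon/(1-\varepsilon)\le2\varepsilon$. Its gain is thus at least $z/4-8\varepsilon\lambda bzL$. As $\lambda\to0$, this tends to
$$\frac z4-\frac{16\varepsilon z^2}{\varphi}\ \ge\ \frac z8\ \ge\ \frac{\varphi}{2048\,\varepsilon}.\tag{8}$$

***Grouping thin layers.*** A group of consecutive layers has merged thickness $\varphi'=1-\prod_l(1-\varphi_l)$. This is the value of $\varphi$ for the stage whose two versions bound the group.

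Given $0<\theta\le3/4$, scan downward from layer $V$ and close a group as soon as $\varphi'\ge\theta$. Since $\varphi_1=1$, no layer is left over. The last layer added to a group has thickness at most $\varphi'$. The others have total thickness at most $-\ln(1-\theta)\le4\theta$. Each group therefore satisfies
$$\sum_l\varphi_l\le5\varphi',\qquad \sum_l\ln\Big(1+\frac{\varphi_l}\varepsilon\Big)\le\frac{4\theta}\varepsilon+\ln\Big(1+\frac{\varphi'}\varepsilon\Big).\tag{9}$$

***Completing Theorem 2(b).*** Take $\theta=3\varepsilon/2$ and one randomized stage per group. On $[3/2,\infty)$ the function $f$ is continuous, positive and asymptotic to $\ln\omega$. So $f(\omega)\ge c\,(6+\ln(1+\omega))$ there. By (7), (9) and Lemma 10, the ratio is at least $c\Psi$.

Alternatively, use one stage for each layer with $\varphi_l>\varepsilon$ and skip the other layers. We have $f(\omega)\ge\ln(1+\omega)-1$ for $\omega>1$, and $\ln(1+\omega)-1<0$ for $\omega\le1$. This gives the bound $\Psi-V$. □

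***Completing Theorem 1(b).*** If $\varepsilon\le1/256$, take $\theta=128\varepsilon$ and one deterministic stage per group. By (8) and (9), the ratio is at least $\Lambda/(10240\,\varepsilon)$.

If $\varepsilon>1/256$, use the randomized lower bound together with $\Psi(\varepsilon)\ge\Lambda\ge\Lambda/(256\,\varepsilon)$. □

### A.5 Proof of Theorem 3

***Upper bound.*** Split every layer into unit layers and discard versions larger than $B$. This does not increase OPT. A schedule for the refined objects gives one for the original objects, with no more fetches, by dropping incomplete layers. We now have $\Lambda_d\le1+\ln B$.

Put $g=\lceil\sqrt{B\ln B}\rceil\le B$. Simulate LProbe in a virtual cache of capacity $B+g$, with $\varepsilon=g/(B+g)$. By Theorem 1(a), its number of misses is
$$M=O\big((B/g)\log B\big)\cdot\mathrm{OPT}.\tag{10}$$
We construct a schedule of capacity $B$ contained in the virtual cache. Phases are still defined using capacity $B$.

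Fix a phase with $M'$ virtual misses. Let $z_t(d)$ and $m_t(d)$ be the virtual version and the mark after request $t$. Let $\mathcal O_t$ consist of the layers above the marks that have been in the virtual cache continuously from just before the phase through step $t$. These sets are deterministic, decreasing, and of size at most $B+g$.

*While $|\mathcal O_t|\ge g$.* Draw a uniformly random order of the layers for this phase. Call the first $g$ members of $\mathcal O_t$ *holes*. Hold the virtual cache, with each object cut just below its lowest hole. This state has size at most $B$ and contains the request.

An object rises only at a virtual miss or when one of its holes leaves $\mathcal O_t$. Order the layers by their time of leaving, with those that never leave last and ties broken in a fixed way. The $i$-th layer from the end is ever a hole with probability at most $\min\{1,g/i\}$. Holes therefore cause $O(g\log B)$ fetches in expectation.

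*From the first step $t_0$ with $|\mathcal O_{t_0}|<g$.* Let $\mathcal A$ consist of the objects that have a layer in $\mathcal O_{t_0}$ or a virtual miss in the phase. This set is used only in the analysis, and $n=|\mathcal A|\le g+M'$. Every other object has $z_t(d)\le m_{t_0}(d)$ for the rest of the phase, so its mark does not grow.

For a power of two $b$, define the caps
$$C_t^b(d)=m_{t_0}(d)+b\Big\lceil\frac{m_t(d)-m_{t_0}(d)}b\Big\rceil .$$
They are nondecreasing in both $t$ and $b$. Let $b_t$ be the largest power of two $b\le2B$ with $\sum_dC_t^b(d)\le B$. It exists because $b=1$ qualifies, and it is nonincreasing in $t$.

Hold version $\min\{z_t(d),C_t^{b_t}(d)\}$ of each object. This state is feasible, contains the request, and agrees with the virtual cache outside $\mathcal A$. An object rises only at a virtual miss or when its cap rises, and only the requested object's cap can rise.

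No cap rises while $b_t$ has its initial value, which exceeds $B$. When $b_t$ first takes a smaller value $b$, the caps for $2b$ do not fit. They exceed the caps for $b$ by at most $b$ on $\mathcal A$ and agree with them elsewhere. Hence
$$\sum_dC_t^b(d)>B-nb.$$
Every later rise at this value adds at least $b$. So each value accounts for at most $n$ rises, including its first step. In total there are at most $n\log_2(2B)$.

*Transitions.* At step $t_0$, or at the start of the next phase, an object can rise without a virtual miss only if it was below its virtual version. At most $g+M'$ objects are in that position.

The phase thus accounts for $O((g+M')\log B)$ expected fetches. By Lemma 6 and (10), the total is
$$O\big(g\log B+(B/g)\log^2B\big)\cdot\mathrm{OPT}=O\big(\sqrt B\log^{3/2}B\big)\cdot\mathrm{OPT}.$$
Lemma 5 completes part (a).

***Lower bound.*** Put $n=\lfloor\sqrt{B/2}\rfloor$. Take $n$ pairs of objects and $n$ additional objects, all with $n$ unit layers. If $B>2n^2$, add a filler object with $B-2n^2<4n+2$ unit layers.

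The requests are divided into epochs of $n$ rounds. We maintain a target state of size $B$. At the start of an epoch, it consists of the paired objects and the filler, all complete. In round $i$, the $i$-th additional object joins the target and one member of each pair loses its top layer. No object loses more than $n$ layers in an epoch.

A round has $n$ steps and begins with all pairs *undecided*. Call the target's layers *required*, except for the top layers of the members of undecided pairs. With $j$ undecided pairs, there are $B-j$ required layers and $2j$ such top layers.

In a step, choose one of these $2j$ top layers uniformly and request the version that contains it. Then request the required version of every object. The chosen object keeps its top layer, its partner loses one, and the pair becomes decided.

A policy that lacks a required layer at the start of the step misses during the step. Otherwise it holds at most $j$ of the $2j$ top layers, and it misses with probability at least $1/2$. It therefore has at least $n^2/2$ expected misses per epoch.

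An offline schedule holds each round's final target throughout that round. It needs at most $2n+1$ fetches to start an epoch and one more per round. Over many epochs, the ratio is at least $n^2/(6n+2)\ge n/8$. □
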